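# Greedy Detection of Multiple Periods Needs Time $(nL)^{1-o(1)}$ under SETH for Period Bounds $L=n^\gamma$, $1/2\le\gamma<1$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Timeslot Coverage Model (TiCom) of Yuan et al. finds the periods of an event by greedily selecting residue classes of timestamps. On a sequence of length $n$ with candidate periods $2,\dots,L$, it performs $O(nL)$ counter updates. A single iteration can be computed from scratch in time $\tilde O(n+L^2)$, so one might expect a much faster implementation. We show that, under the Strong Exponential Time Hypothesis (SETH), computing the periods that TiCom reports takes time $(nL)^{1-o(1)}$ when $L=n^\gamma$ with $1/2\le\gamma<1$. For $1/3<\gamma<1/2$ we prove the lower bound $L^{3-o(1)}$. Both bounds hold for every fixed rational weight $\alpha\in(0,1)$ in the scoring function, for every tie-breaking rule, and without missing observations. When $\alpha>1/2$, they hold even if each iteration need only attain an $n^{-o(1)}$ fraction of the best gain. The proof constructs a sequence on which the greedy algorithm runs a counter and tests about $L^2$ truth assignments for each value of the counter's leading digits.

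## 1 INTRODUCTION

An event can follow several schedules at once. A machine may be busy every night for a backup and every seventh day for maintenance, while its log shows only the union of the two. Yuan et al. [1] recover such schedules by covering the positive observations with *timeslots*, that is, residue classes of timestamps. They prove that maximizing their scoring function is NP-hard, and propose the greedy algorithm TiCom. By maintaining two counters per timeslot, they reduce its cost from $O(n^4)$ to $O(n^2)$. When the periods are at most $L$, their analysis gives $O(nL)$ counter updates.

In this paper, we ask how far this cost can be improved. Take $L=\sqrt n$. There are then only $O(n)$ timeslots, and fast polynomial arithmetic scores all of them in nearly linear time. Nevertheless, we show that under SETH the whole run needs time $n^{3/2-o(1)}$.

A proof has to deal with three problems.

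- **Problem 1: One iteration is too cheap.** Any bound polynomially above $n+L^2$ must make the algorithm reuse the same timeslots for many different questions.
- **Problem 2: The candidates are fixed.** Every timeslot of every period up to $L$ competes in every iteration. A reduction controls only the observations.
- **Problem 3: The sequence is finite.** Timeslots are not exactly equidistributed in it, and the resulting errors could accumulate over the iterations.

For the first problem, we build a *clock*: a chain of $\Theta(L)$ timeslots, each of which becomes profitable only when its predecessor has been selected. As the clock advances, it exposes and then cancels successive restrictions of a Boolean formula. For the second, we place a penalty on the timestamps that the clock never covers. For the third, we make sure that every covered set is a signed sum of few residue classes, however many iterations have passed.

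Our contributions are as follows.

- Under SETH, reproducing TiCom's output takes time $\min(nL,L^3)^{1-o(1)}$ for $L=n^\gamma$ with $1/3<\gamma<1$. The exponent in [1] is therefore optimal for $1/2\le\gamma<1$. The Reality Mining and tide studies of [1] both have $L>\sqrt n$.
- For $\alpha>1/2$, which includes the values $0.6$ and $0.7$ used in [1], the bound also holds for approximately greedy selection within any factor $n^{o(1)}$.
- For $2/5\le\gamma\le1/2$, the first $L$ selections can be computed in time $\tilde O(L^3)$, and this exponent is optimal under SETH.

Section 2 reviews related work and Section 3 defines the task. Section 4 gives the construction, Section 5 derives the bounds, and Section 6 concludes.

## 2 RELATED WORK

### 2.1 Period Detection

Li et al. [2] detect a single period from incomplete observations by overlaying segments of the sequence. Yuan et al. [1] treat multiple periods. Their NP-hardness proof concerns the optimum of the score over a specially chosen candidate set, and says nothing about the cost of the greedy algorithm. We know of no earlier superlinear lower bound for that cost.

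Related questions concern one progression at a time. Funakoshi et al. [3] save a logarithmic factor over quadratic time in finding equally spaced occurrences of a character. Dudek et al. [4] propose the hardness of detecting $k$-term progressions as a fine-grained hypothesis. In our setting, the best single timeslot can be found in time $\tilde O(n+L^2)$, so hardness of that search cannot yield our bound.

### 2.2 Lower Bounds for Greedy Algorithms

The closest result in spirit is by Cummings, Fahrbach and Fatehpuria [5]. They give an algorithm for the exact minimum degree ordering and a matching lower bound under SETH. For that heuristic, a $(1+\varepsilon)$-approximately greedy ordering can be found in nearly linear time [6]. Our bound shows that TiCom behaves differently.

We use several ideas from earlier work. Disser and Skutella [7] make an iterative algorithm enumerate candidate solutions through a counting gadget. Encoding assignments by residues modulo primes goes back to Stockmeyer and Meyer [8], and [1] also uses the Chinese Remainder Theorem. Splitting variables into blocks is standard in reductions from SETH [9].

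## 3 PROBLEM SETTING AND OBJECTIVE

The input is a sequence $o_0,\dots,o_{n-1}$ with values $1$ (positive), $-1$ (negative) or $0$ (missing). Let $T$ and $F$ be the sets of positive and negative timestamps, both nonempty. The sequence is *complete* if no observation is missing.

**Definition 1.** The *timeslot* $[l:a]$ is the set of integers congruent to $a$ modulo the *period* $l$. The *candidates* are all timeslots with $2\le l\le L$. For a fixed $\alpha\in(0,1)$, a set of timeslots with union $P$ has score
$$(1-\alpha)\frac{|T\cap P|}{|T|}+\alpha\frac{|F\setminus P|}{|F|}.$$

This is the scoring function of [1] with its default candidate set. Suppose the sequence is complete, and adding a timeslot newly covers the set $X$ of timestamps. The score then changes by a fixed positive multiple of the timeslot's *gain*
$$|T\cap X|-\rho|X|,\qquad\text{where }\rho=\frac{\alpha|T|}{\alpha|T|+(1-\alpha)|F|}.\tag{1}$$

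**Definition 2.** Let $0<\theta\le1$. A *$\theta$-greedy run* starts with no timeslots. While some candidate has positive gain, it selects a candidate whose gain is at least $\theta$ times the maximum, and deletes the earlier selections contained in it. At the end it *reports* the periods of the remaining timeslots.

TiCom (Algorithm 1 of [1]) is the case $\theta=1$. Deletions do not change the covered set.

**Problem Objective.** Given a sequence and $L$, output the set of periods reported by some $\theta$-greedy run. The algorithm may compute this set by any method.

We work in the word RAM model, and $\tilde O$ hides polylogarithmic factors. SETH [10] states that for every $\varepsilon>0$ there is an $h$ such that satisfiability of CNF formulas with $N$ variables and at most $h$ literals per clause cannot be decided in time $O(2^{(1-\varepsilon)N})$.

## 4 PROPOSED CONSTRUCTION

Fix a rational $\alpha\in(0,1)$ and integers $h\ge1$, $b\ge2$ and $1\le k\le b-1$. Let $x$ be a large integer. Asymptotic notation refers to $x\to\infty$, with constants depending on $\alpha,h,b,k$. We assume
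$$n=3m,\qquad m\ge x^{b+k+4h+38},\qquad 1.6x^b\le M<2x^b,\quad\text{where }M=\lfloor L/3\rfloor.\tag{2}$$
We will encode a CNF formula $\Psi$ with at most $h$ literals per clause and at most $(2b+k-1)\log_2x$ variables.

### 4.1 Model Formulation

We first work with periodic real weights on $\mathbb Z$, allowing timeslots of any period $l\ge1$. Write $\mu(f)$ for the mean of a periodic function and $\mu(Q)$ for the density of a periodic set.

An *expansion* of $f$ is a representation $f=\sum_j c_j1_{K_j}$ in which the $K_j$ are timeslots. Its *cost* is $\sum_j\max(1,|c_j|)$. The cost of a set means the cost of an expansion of its indicator.

The cost bounds both the number of terms and $\sup|f|$. Costs add under sums. They at most multiply under products, because two timeslots meet in a timeslot or not at all. If $f$ has cost $\Gamma$, then every interval $I$ of integers satisfies
$$\Big|\sum_{t\in I}f(t)-|I|\,\mu(f)\Big|\le\Gamma.\tag{3}$$

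The next lemma turns real weights into binary observations.

**Lemma 1.** *Let $0<\rho<1$, let $W$ have cost $\Gamma\ge1$, and let $A>0$ satisfy $A\Gamma\le\min(\rho,1-\rho)m-1$. There is a string $y\in\{0,1\}^m$ such that every periodic set $Q$ of cost $\Gamma'\ge1$ satisfies*
$$\sum_{t\in Q,\ 0\le t<m}(y_t-\rho)=A\,\mu(W1_Q)+O(\Gamma\Gamma').$$

**Proof.** Let $W=\sum_jc_j1_{K_j}$. Lay out consecutive intervals $I_j$ of lengths $\lfloor A|c_j|\rfloor$. On $I_j$ put $y=1_{K_j}$ if $c_j>0$, and $y=1-1_{K_j}$ if $c_j<0$. Append $\lfloor\rho m\rfloor-\sum_{c_j<0}|I_j|$ ones, and fill the rest with zeros. The hypothesis on $A$ ensures that this fits.

Applying (3) on each of these $O(\Gamma)$ intervals gives
$$\sum_{t\in Q,\ 0\le t<m}y_t=\sum_j\operatorname{sign}(c_j)|I_j|\,\mu(K_j\cap Q)+\lfloor\rho m\rfloor\mu(Q)+O(\Gamma\Gamma').$$
Removing the floors costs $O(\Gamma)$. Finally, $Q$ has $m\mu(Q)+O(\Gamma')$ elements in $[0,m)$. ∎

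### 4.2 The Clock

By the prime number theorem, $[x,1.1^{1/b}x]$ contains $\Theta(x/\log x)$ primes. Choose $b$ of them, $r_1,\dots,r_b$, and put $q=r_1\cdots r_b$. Split the others into $b$ *pools* of size $\Theta(x/\log x)$. Also choose a prime $s\in[1.3x^2,1.4x^2]$.

The *digits* of an integer $t$ are $d_i(t)=t\bmod r_i$, and they form the *word* $d(t)$. The *register* of $t$ is $t\bmod s$. We use two facts repeatedly.

- **(F1)** For a uniformly random $t$ in a timeslot of period $l$, the residues modulo primes dividing $l$ are fixed. The residues modulo other primes are independent and uniform.
- **(F2)** An integer $l\le M$ is divisible by at most $b$ of the chosen primes, where $s$ counts twice. If the count is exactly $b$, then $l$ is the product of the chosen primes dividing it, since that product is at least $x^b>M/2$.

**The counter.** Call a value of digit $i$ *plain* if it lies in $\{1,\dots,r_i-2\}$, and write $\star$ for the value $r_i-1$. Let $\Omega$ consist of the following words. Each has an *active position* $i$ and a *successor* $w^+$.

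1. Words whose digits are all plain. Here $i=b$, and $w^+$ is obtained by increasing the last digit by one.
2. Words with $\star$ in some position $i\ge2$, plain digits before it, and ones after it. Here $w^+$ replaces $(w_{i-1},\star)$ by $(w_{i-1}+1,1)$.

This is a counter whose carry moves one position at a time. With three positions and plain digits $1,2$, it would read
$$111,\quad112,\quad11\star,\quad121,\quad122,\quad12\star,\quad1{\star}1,\quad211,\ \dots$$
In both cases, $w^+$ is the lexicographic successor of $w$ in $\Omega\cup\{\star1\cdots1\}$, and it agrees with $w$ outside positions $i-1,i$.

The *rule* of $w$ is the triple $(i,w_{i-1},w_i)$. The words with a given rule have an arbitrary plain prefix of length $i-2$, then the given pair, then ones. There are at most $1.1x^2+O(x)<s$ rules, so we can give them distinct nonzero *codes* modulo $s$. Let $c(w)$ be the code of the rule of $w$.

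**The clock slots.** For $w\in\Omega$ with active position $i$, define a *row* and a *bridge*:
$$R_w=\{t:d(t)=w\},\qquad B_w=\{t:\ t\equiv c(w)\ (\mathrm{mod}\ s),\ \ d_j(t)=w_j\text{ for }j\notin\{i-1,i\}\}.$$
These are timeslots of periods $q$ and $qs/(r_{i-1}r_i)$, both in $[x^b,1.6x^b]$.

Rows are pairwise disjoint. So are bridges: if $B_w$ meets $B_v$, then $w$ and $v$ have the same rule and the same remaining digits, so $w=v$.

List $R_w,B_w$ for $w\in\Omega$ in lexicographic order, obtaining the *clock slots* $C_1,\dots,C_J$, where $J\le2q$. Put $U_j=C_1\cup\dots\cup C_j$ for $0\le j\le J$, and $U=U_J$.

Let $\langle w,c\rangle$ be the *cell* of integers with word $w$ and register $c$. It has density $1/(qs)$. Let $w^\circ$ be $w$ with positions $i-1,i$ set to zero. Each clock slot has two distinguished cells:

| Clock slot | Own cell | Exit cell |
|---|---|---|
| $R_w$ | $\langle w,0\rangle$ | $\langle w,c(w)\rangle$ |
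| $B_w$ | $\langle w^\circ,c(w)\rangle$ | $\langle w^+,c(w)\rangle$ |

Define
$$H=\sum_{j=1}^J\big(3\cdot1_{\mathrm{own}(C_j)}-2\cdot1_{\mathrm{exit}(C_j)}\big).$$

**Lemma 2.** *The following hold for $0\le j\le J$.*

*(a) $H$ has cost $O(x^2)$, and the complement $U_j^c$ has cost $O(x^4)$.*

*(b) $\mu(H1_{C_i\setminus U_j})$ equals $1/(qs)$ if $i=j+1$, and $-1/(qs)$ if $i>j+1$. Moreover, $0\le\mu(H1_{U_j^c})\le2/s$.*

*(c) If $C$ has period $l\le M$ and is not a clock slot, then $\mu(C\setminus U)\ge\mu(C)/(2x^3)$.*

**Proof.** (a) The condition that a given digit is plain has cost $3$. Fix a rule and one of the four kinds of cells in the table. The union of these cells over the words with that rule is a timeslot intersected with at most $b$ plainness conditions, so it has cost $O(1)$. Summing over the rules gives the bound for $H$.

For any word $v$, the set $\{t:d(t)<_{\rm lex}v\}$ is a disjoint union of $O(x)$ timeslots, indexed by the first differing position and its digit. The set $\{t:d(t)\in\Omega\}$ has cost $O(1)$. Hence the union of the rows among $C_1,\dots,C_j$ has cost $O(x)$.

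For a fixed rule, the bridges among $C_1,\dots,C_j$ correspond to a lexicographic initial segment of plain prefixes. Their union likewise has cost $O(x)$. Bridges are disjoint, so the union over all rules has cost $O(x^3)$. Multiplying the indicators of the two complements gives cost $O(x^4)$ for $U_j^c$.

(b) No bridge has register $0$, and no row has a zero digit. Hence the own cell of $C_i$ meets no other clock slot. A cell meets at most one row and at most one bridge, so for $i<J$ the exit cell of $C_i$ lies in $C_i$ and $C_{i+1}$ and meets no other clock slot. The last exit cell lies only in $C_J$, because $\star1\cdots1\notin\Omega$.

It follows that $H1_{U_j^c}$ consists exactly of the summands of $H$ with index greater than $j$. The slot $C_{j+1}$ collects weight $3-2$. Every later slot also contains the uncovered exit cell of its predecessor, and collects $3-2-2$. The total mean is $(J-j)/(qs)\in[0,2/s]$.

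(c) Call position $i$ *free* if $r_i\nmid l$. In each case we exhibit a subset of $C\setminus U$.

Suppose first that $s\nmid l$.

- If some position is free, take the points with that digit zero and register zero.
- Otherwise $l=q$ by (F2), and the word of $C$ is not in $\Omega$. Take the points with register zero.

Now suppose that $s\mid l$. The register has a fixed value $c$, and at least two positions are free by (F2).

- If $c$ is not a code, take the points with one chosen free digit zero.
- If $c$ codes a rule with active position $i$, and some position outside $\{i-1,i\}$ is free, take the points with that digit zero.
- Otherwise the free positions are exactly $i-1,i$, and $l=qs/(r_{i-1}r_i)$ by (F2). Then $C$ has the same period as every bridge with register $c$. It is not one of them, so it meets no bridge. Take the points with $d_i=0$.

By (F1), each of these subsets has relative density at least $1/(s\max_ir_i)\ge1/(2x^3)$ in $C$. ∎

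### 4.3 Encoding the Formula

A *label* of a pool is a pair $(p,a)$ with $p$ in that pool and $1\le a\le(p-1)/2$. Each pool has $\Theta(x^2/\log x)$ labels. Define
$$\varphi_{p,a}=1_{[p:a]}-1_{[p:-a]},\qquad\Phi=\sum_{\text{labels }(p,a)}\varphi_{p,a}.$$
A *probe* is an intersection $[p_1:a_1]\cap\dots\cap[p_b:a_b]$ given by $b$ labels with distinct primes. Its period lies in $[x^b,1.1x^b]$.

Let $C$ have period at most $M$. Each pool prime dividing the period contributes $-1$, $0$ or $1$ to the mean of $\Phi$ over $C$, and the other pool primes contribute $0$. By (F2),
$$\mathbb E[\Phi\mid C]=b\ \text{ if $C$ is a probe},\qquad\mathbb E[\Phi\mid C]\le b-1\ \text{ otherwise}.\tag{4}$$

Split the variables of $\Psi$ into $b$ *label blocks* and $k$ *digit blocks*. Fix a surjection from the labels of pool $i$ onto the assignments of label block $i$. For $i\le k$, fix a surjection from the plain values of digit $i$ onto the assignments of digit block $i$. There is room for $(2b+k)\log_2x-O(\log\log x)$ variables, which suffices.

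Let $V$ be the sum of the following terms.

- For every two labels in the same pool with different primes, include the product of their functions $\varphi$.
- Consider every set of blocks consisting of the first label block and at most $h$ others, and every choice of a label or plain value for each of these blocks. If the resulting partial assignment falsifies a clause, include the product of the corresponding functions $\varphi_{p,a}$ and $1_{[r_i:a]}$.

Then $V$ has cost $O(x^{2h+2})$. Each term has at least one factor $\varphi$, and the primes within a term are distinct.

For a probe $C$ and a plain prefix $z$ of length $k$, let $V(C,z)$ be the mean of $V$ over the points of $C$ with prefix $z$. By (F1), it counts the terms whose labels belong to $C$ and whose digit values agree with $z$. It is therefore a nonnegative integer. It is zero exactly when $C$ has one label in each pool and $(C,z)$ encodes a satisfying assignment.

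Next we let the clock expose one prefix at a time. For words $w$ with all digits plain, put $\sigma=1$ on $\langle w,0\rangle$ if $w_{k+1}=1$, and $\sigma=-1$ on $\langle w,0\rangle$ if $w_{k+1}=2$. Put $\sigma=0$ elsewhere. This function has cost $O(1)$.

The weight function is
$$W=\underbrace{\sigma\,(2V-\Phi/b)}_{\text{formula}}+\underbrace{x^{-k-6}H}_{\text{clock}}-\underbrace{\big(x^{2h+6}(b-\Phi)+x^{-k-4}\big)1_{U^c}}_{\text{penalty}}.\tag{5}$$
Since $\Phi$ has cost $O(x^2)$, Lemma 2(a) shows that $W$ has cost $O(x^{2h+12})$. Define the *ideal gain* at stage $j$, and a unit $u$, by
$$g_j(C)=\mu(W1_{C\setminus U_j}),\qquad u=\frac{x^{-k-6}}{qs}=\Theta(x^{-b-k-8}).$$

**Lemma 3.** *For large $x$, the following hold.*

*(a) $g_j(C_{j+1})=u$ for $j<J$, and $g_j(C_i)=-u$ for $i>j+1$.*

*(b) If $C$ has period at most $M$ and is neither a clock slot nor a probe, then $g_j(C)\le-u$ for all $j$.*

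*(c) If $\Psi$ is unsatisfiable, then $g_j(C)\le-u$ for all probes $C$ and all $j$.*

*(d) If $\Psi$ is satisfiable, then for some probe $C$ and some $j$, $g_j(C)$ is at least a positive constant times $x^5u$.*

**Proof.** (a) The penalty vanishes on clock slots. Their periods have no pool prime, so by (F1) every term of the formula part contributes zero. Lemma 2(b) gives the claim.

(b) The penalty is supported on $U^c$, so removing $U_j$ does not affect it. By (F1), $\Phi$ and $1_{U^c}$ are independent on $C$. By (4) and Lemma 2(c), the penalty contributes at most $-x^{2h+3}\mu(C)/2$. The other two parts are pointwise $O(x^{2h+2})$. Thus $g_j(C)\le-\mu(C)\le-u$.

(c) and (d) Let $C$ be a probe. The digits and register are uniform on $C$. By (4) and Lemma 2, the clock and penalty parts together contribute to $g_j(C)/\mu(C)$ the amount
$$x^{-k-6}\mu(H1_{U_j^c})-x^{-k-4}\mu(U^c)\ \in\ \big[-x^{-k-4},\ -x^{-k-7}/3\big].\tag{6}$$

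For each plain prefix $z$ of length $k$, there are $E=\prod_{i>k+1}(r_i-2)$ cells with $\sigma=1$ and $E$ cells with $\sigma=-1$. These are own cells of rows, so the clock covers them in lexicographic order, with the positive ones first. Let $e_{j,z}$ be the sum of the values of $\sigma$ over the cells with prefix $z$ that lie in $U_j$. Then $0\le e_{j,z}\le E$, and the uncovered cells with prefix $z$ sum to $-e_{j,z}$. By (F1) and (4), the formula part contributes
$$\frac1{qs}\sum_ze_{j,z}\big(1-2V(C,z)\big)\tag{7}$$
to $g_j(C)/\mu(C)$.

If $\Psi$ is unsatisfiable, every $V(C,z)$ is at least $1$, so (7) is nonpositive. Then (6) gives $g_j(C)\le-x^{-b-k-7}/4\le-u$.

If $\Psi$ is satisfiable, choose $C,z$ with $V(C,z)=0$. Let $j$ be the stage at which the last positive cell with prefix $z$ has just been covered. Then $e_{j,z}=E$. For every other prefix $z'$, all or none of its cells in the support of $\sigma$ are covered, so $e_{j,z'}=0$. Thus (7) equals $E/(qs)=\Theta(x^{-k-3})$, which dominates (6). Hence $g_j(C)=\Theta(x^{-b-k-3})=\Theta(x^5u)$. ∎

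### 4.4 The Observation Sequence

It remains to account for the dependence of $\rho$ in (1) on the sequence. For $i=0,1,2$, let *track $i$* consist of the timestamps $3t+i$ with $0\le t<m$. We fix the number of positive observations in advance:
$$|T|=m,\quad\rho=\frac{\alpha}{2-\alpha}\le\frac13\quad\text{if }\alpha\le\frac12;\qquad|T|=2m,\quad\rho=\frac{2\alpha}{1+\alpha}>\frac23\quad\text{if }\alpha>\frac12.$$

Apply Lemma 1 to $W$ with $A=m/x^{2h+13}$. Its hypothesis holds because $A\Gamma=O(m/x)$. Make timestamp $3t$ positive if $y_t=1$ and negative otherwise. Taking $Q=\mathbb Z$ shows that track 0 has $(\rho+o(1))m$ positive observations.

If $\alpha\le1/2$, put all remaining positive observations on track 1. If $\alpha>1/2$, divide them as evenly as possible between tracks 1 and 2. On each of these tracks the positive observations come first, and all others are negative. The sequence is complete.

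All expansions above are explicit and have $O(x^{2h+12})$ terms. So when $n$ is polynomial in $x$, the sequence can be constructed in time $\tilde O(n)$.

Let $\mathcal L_0$ consist of $3q$ and the numbers $3qs/(r_{i-1}r_i)$ for $2\le i\le b$, together with $3$ if $\alpha\le1/2$.

**Lemma 4.** *Let $x$ be large. Suppose $\theta\ge2/3$, or $\alpha>1/2$ and $\theta\ge x^{-4}$. Then every $\theta$-greedy run reports exactly $\mathcal L_0$ if $\Psi$ is unsatisfiable, and no such run does if $\Psi$ is satisfiable. Moreover, $\Psi$ is satisfiable if and only if one of the first $L$ selections has a period divisible by a pool prime.*

**Proof.** A candidate $[3l:3a+i]$ lies in track $i$, where it is the class $t\equiv a\pmod l$ with $1\le l\le M$. We call $[3l:3a]$ the *lift* of $[l:a]$. A candidate whose period $l$ is not divisible by $3$ meets each track in one class modulo $l$.

First, we estimate gains. Suppose the covered part of track 0 is $U_j$. By Lemmas 1 and 2(a), a class $C$ on track 0 contributes
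$$A\,g_j(C)+O(x^{2h+16})=A\big(g_j(C)+o(u)\big).\tag{8}$$
The equality holds because $Au=\Theta(mx^{-b-k-2h-21})$, which is at least a constant times $x^{2h+17}$ by (2). If $C$ has period $l\le L$, then $A|g_j(C)|\le A\sup|W|/l=O(m/(xl))$. So (8) is also $o(m/l)$.

On an untouched track 1 or 2 with a fraction $\pi$ of positive observations, a class modulo $l$ contributes $(\pi-\rho)m/l+O(1)$.

Second, we deal with tracks 1 and 2.

- If $\alpha>1/2$, both have $\pi=1-\rho/2+o(1)$, which is below $\rho$ by a constant.
- If $\alpha\le1/2$, track 1 has $\pi=1-\rho+o(1)$ and track 2 has $\pi=0$. Initially $[3:1]$ has gain $(1-2\rho+o(1))m$, and every other candidate has at most $1/2+o(1)$ times this gain. So the run first selects $[3:1]$, which covers track 1.

From this point on, as long as the run has selected only the lifts of $C_1,\dots,C_j$, every candidate with positive gain is a lift. Indeed, a candidate inside track 1 or 2 has nonpositive gain. A candidate with $3\nmid l$ loses a constant times $m/l$ on track 2 and gains at most $o(m/l)$ elsewhere.

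Third, we follow the run. If $\Psi$ is unsatisfiable, Lemma 3 and (8) show that the lift of $C_{j+1}$ is the only candidate with positive gain at stage $j<J$. At stage $J$ there is none. The run therefore selects the lifted clock slots in order and stops. No selection contains another, so it reports $\mathcal L_0$.

If $\Psi$ is satisfiable, the only candidates that can have positive gain at stage $j$ are the lifts of $C_{j+1}$ and of probes. The run cannot stop before the stage given by Lemma 3(d). At that stage the lift of some probe has gain at least a constant times $x^5Au$, whereas the next clock slot has gain $(1+o(1))Au$. So the run selects a lifted probe at that stage or earlier. This happens within $J+2\le L$ selections, which proves the last assertion.

Finally, we show that later deletions cannot produce $\mathcal L_0$ in the satisfiable case. Suppose the run reports $\mathcal L_0$. Some remaining timeslot contains the lifted probe, so its period divides $3p_1\cdots p_b$. No member of $\mathcal L_0$ has a pool prime factor, so this timeslot is $[3:0]$.

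Every selection is contained in a remaining timeslot. Hence every selection has period divisible by $3$ and lies in one track. On track 0, only $[3:0]$ remains. On tracks 1 and 2, nothing is selected except the initial $[3:1]$ when $\alpha\le1/2$, since the first further selection there would have nonpositive gain. So $3q$ is not reported, a contradiction. ∎

## 5 PROBLEM COMPLEXITY

### 5.1 Lower Bound

**Theorem 1.** *Assume SETH. Fix rational numbers $\alpha\in(0,1)$ and $\gamma\in(1/3,1)$, and let $\varepsilon>0$. No algorithm with running time*
$$O\big(\min(nL,L^3)^{1-\varepsilon}\big),\qquad L=\lfloor n^\gamma\rfloor,$$
*outputs the periods reported by some $2/3$-greedy run on every complete sequence of length $n$. In particular, no such algorithm reproduces the output of TiCom.*

*If $\alpha>1/2$, there is a $\delta>0$ such that the same holds for $n^{-\delta}$-greedy runs. Both statements also hold for the task of outputting the first $L$ selections of a run (or all of them, if there are fewer).*

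**Proof.** Put $\lambda=\min(3,1+1/\gamma)$, so that $\min(nL,L^3)=\Theta(L^\lambda)$. Since $\gamma>1/3$, we have $1/\gamma<\lambda$. By decreasing $\varepsilon$, we may assume $1/\gamma\le(1-\varepsilon)\lambda$.

By SETH, choose $h$ such that $h$-SAT has no $O(2^{(1-\varepsilon/3)N})$-time algorithm. Choose $b$ so large that $4h+40\le\varepsilon\lambda b/2$ and
$$k:=\min\big(b-1,\ \lfloor b/\gamma\rfloor-b-4h-38\big)\ge1.$$
Then
$$2b+k-1\ \ge\ \lambda b-4h-40\ \ge\ (1-\varepsilon/2)\lambda b.\tag{9}$$

Given a formula with $N$ variables, put $x=\lceil2^{N/(2b+k-1)}\rceil$. Let $n$ be the least multiple of $3$ with $n^\gamma\ge5x^b$. Then $L=(5+o(1))x^b$ and $m\ge x^{b/\gamma}$, so (2) holds for large $N$. With $\delta=3\gamma/b$ we also have $n^{-\delta}=\Theta(x^{-3})\ge x^{-4}$.

Construct the sequence of Section 4.4 and run the supposed algorithm. By Lemma 4, its output decides the formula. The total time is
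$$\tilde O\big(x^{b/\gamma}+x^{(1-\varepsilon)\lambda b}\big)=\tilde O\big(x^{(1-\varepsilon)\lambda b}\big).$$
By (9) and $1-\varepsilon\le(1-\varepsilon/2)^2$, this is at most $2^{(1-\varepsilon/2)N}\operatorname{poly}(N)$. This contradicts the choice of $h$. ∎

Letting $\gamma$ approach $1$ shows that, under SETH, TiCom has no $O(n^{2-\varepsilon})$-time implementation when $L$ is part of the input. The reduction is deterministic, so the bounds extend to randomized algorithms under the randomized form of SETH.

### 5.2 Matching Upper Bounds

**Proposition 2.** *For every sequence and every $L\le n$:*

*(a) a full run of TiCom can be computed in time $\tilde O(nL)$;*

*(b) given any covered set, the gains of all candidates can be computed in time $\tilde O(n+L^2)$;*

*(c) the first $L$ selections of TiCom can be computed in time $\tilde O(n\sqrt L+L^3)$.*

**Proof.** Part (a) is the method of [1], with the gains kept in a priority queue. Each timestamp is covered at most once, and then changes at most $L$ counters.

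For (b), form the polynomial $\sum Z^t$ over the uncovered positive timestamps $t$, and likewise for the negative ones. The remainders modulo $Z^l-1$ give the counts for all timeslots of period $l$. These moduli have total degree $O(L^2)$. A remainder tree [11, Chapter 10], with coefficients modulo $n+1$, computes all remainders in time $\tilde O(n+L^2)$.

For (c), suppose $[l:a]$ is selected. The newly covered timestamps have the form $a+lv$ with $0\le v\le n/l$. Apply the method of (b) to these values of $v$, and for each $d\le L$ map the residue $v\bmod d$ to $(a+lv)\bmod d$. This updates all counters in time $\tilde O(n/l+L^2)$. Among $L$ distinct timeslots, those with $l\le\sqrt L$ contribute at most $\sqrt L$ to $\sum1/l$, and so do the others. Summing over the iterations gives (c). ∎

Under SETH, Theorem 1 and Proposition 2 determine the following optimal exponents.

| Task | Range of $\gamma$ | Time, up to a factor $n^{o(1)}$ |
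|---|---|---|
| Periods reported by TiCom | $1/2\le\gamma<1$ | $nL$ |
| First $L$ selections | $2/5\le\gamma\le1/2$ | $L^3$ |

### 5.3 The Permutation Threshold

Yuan et al. also describe a filter that rejects timeslots scoring below thresholds obtained from 100 random permutations of the sequence. For $\alpha>1/2$, applying this filter to gains does not change the runs on our instances.

To see this, note that two thirds of the observations are positive, that $\rho>2/3$, and that every candidate contains at least $\lfloor n^{1-\gamma}\rfloor$ timestamps. By Hoeffding's inequality for sampling without replacement [12] and a union bound, with probability $1-o(1)$ every candidate has negative gain in all 100 permutations. All thresholds are then negative, so no selection is rejected. We make no claim about the filter for $\alpha\le1/2$.

## 6 CONCLUSION

Under SETH, the counter updates of TiCom cannot be replaced by a polynomially faster method when $L=n^\gamma$ with $1/2\le\gamma<1$. This holds although each iteration, taken alone, is polynomially cheaper than the whole run. For $\alpha>1/2$, relaxing the greedy choice by a subpolynomial factor does not help.

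Two questions remain. First, for $\gamma<1/2$ we have not determined the cost of the full run. For $1/3<\gamma<1/2$, it lies between $L^{3-o(1)}$ (under SETH) and $\tilde O(nL)$. Second, our bound concerns worst-case sequences on which the decisive gains are small compared with the sizes of the timeslots. It does not apply to methods that ignore such gains or optimize the score non-greedily, and it would be interesting to know how the optimal running time depends on the smallest gain that must be detected.
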